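# A Short Proof of a Corrected Oracle Regret Bound under Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Viviano (2020, Theorem 4.2) bounds the regret of the treatment rule that maximizes doubly robust empirical welfare on a network by a multiple of $\sqrt{\mathrm{VC}(\Pi)/n}$, plus a sample-target discrepancy. The setting has local interference, unconfoundedness, overlap, bounded degree, moment and Lipschitz conditions, and two fixed nuisance functions, at least one of them correct. The statement needs two corrections, and I show by counterexample that neither can be omitted: (i) distant units must be mutually independent given the network, not only pairwise independent; (ii) a random network contributes an extra term, which is zero for a fixed network. With these corrections, I give a short proof of the full bound, with explicit constants and a milder dependence on the degree. Beyond elementary probability, the proof uses only the Sauer–Shelah lemma and basic properties of Shannon entropy.

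*Keywords:* Treatment Choice, Spillovers, Regret, VC Dimension.
*JEL Codes:* C14, C31, C44.

## 1 Introduction

A policy estimated from an experiment is useful if its welfare is close to that of the best feasible policy. This paper asks how much machinery is needed to guarantee this when treatments spill over a network.

I work in the model of Viviano (2020), referred to below as the source. A researcher samples $n$ units, each of which responds to its own treatment and to the number of its treated neighbors. She chooses the policy in a class $\Pi$ that maximizes an estimate of welfare. Three features complicate the analysis: each term of the estimate depends nonlinearly on the policy at several points, outcomes are unbounded, and nearby units are dependent.

The paper makes three contributions. First, (i) two short lemmas deal with the nonlinearity, the unbounded outcomes and the size of $\Pi$ all at once. They use no covering numbers, entropy integral or contraction inequality, and they do not assume the classical $\sqrt{\mathrm{VC}(\Pi)/n}$ bound for independent data.

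Second, (ii) the resulting bound is sharper. With maximum degree $J\ge2$ and range of dependence $M$, the degree enters through $J(J+1)^{M/2}\sqrt{\log J}$, against $J^{M+3/2}\log J$ in Theorem D.1 of the source.

Third, (iii) I correct the statement. **The theorem is false as printed, and what I prove is the corrected version.** The source applies symmetrization to units that it assumes to be independent only in pairs, and only conditionally on the network. Each of these gaps yields an example in which the regret does not tend to zero. I therefore assume mutual independence of distant units, and I add a term for the randomness of the network. For a fixed network, the conclusion is exactly the inequality of the source.

Section 2 describes the argument. Section 3 gives the model. Section 4 states the results and the counterexamples, and Section 5 concludes. Complete proofs are in Appendices A–D.

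### 1.1 Related literature

The closest work is the source itself. I keep its outer steps: the welfare comparison of Kitagawa and Tetenov (2018), double robustness (Robins et al., 1994), and the coloring of a dependency graph (Janson, 2004; Usunier et al., 2006). I replace its core, Lemmas B.2–B.8. Those lemmas extend the Ledoux–Talagrand contraction inequality, bound covering numbers of sums and products, integrate over levels of the outcome, and split the sample by degree. They rest in turn on Dudley's entropy integral and on the covering bound for VC classes. My counterexamples concern the December 2020 text only. The June 2021 revision already states local dependence jointly, and I make no claim against it or against the published article (Viviano, 2025).

The shortest alternative I know colors the graph and then uses three ingredients: the covering bound for VC classes, a covering calculation for the composed scores, and a maximal inequality under uniform entropy (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). Chen and You (2026) is a recent use of such a maximal inequality, with independent clusters. That route is brief because it quotes its two main ingredients. Lemmas B.1 and B.2 below replace all three and are proved in full.

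The two lemmas draw on known ideas. Revealing a few coordinates and accounting for them by the chain rule is the pinning method (Montanari, 2008; Raghavendra and Tan, 2012). Haussler (1995) studies conditional variances of a random member of a VC class. Cai et al. (2026) play entropy gains against the Sauer–Shelah lemma to construct compression schemes; this is the closest argument I know to Lemma B.1. The derivation of (6) is that of Impagliazzo et al. (2014).

The final telescoping sum is a form of chaining (Dudley, 1967). Information-theoretic forms of chaining appear in Asadi et al. (2018), Hafez-Kolahi et al. (2020) and Zhou et al. (2022). The last of these recovers the VC rate by quoting the covering bound. Here the chain is built directly, by greedy revelation. I have not seen this combination before.

## 2 The argument: a stylized description

After coloring and symmetrization, the task is to bound $\mathbb E\max_\pi\sum_i\sigma_i h_i(\pi)$. The $\sigma_i$ are independent random signs, and each $h_i$ depends on $\pi$ at no more than $K$ points.

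View the maximizing policy as a random object, and reveal its values one point at a time. Continue as long as some value has conditional entropy above $2t$. The revealed entropy grows at least linearly in the number of points, while the Sauer–Shelah lemma allows only logarithmic growth. The process therefore stops with total entropy at most $2\,\mathrm{VC}(\Pi)\log(1/t)$.

At that moment we know little about the signs, because little has been revealed. Yet the policy is nearly determined at *every* point, so any function of $K$ of its values is nearly determined too, whatever its form or scale. This is why nonlinearity and unbounded outcomes need no separate treatment. The Cauchy–Schwarz inequality, summed over a geometric sequence of values of $t$, finishes the proof.

## 3 Set up and identification

### 3.1 Interference and dependence

Let $A$ be a possibly random symmetric adjacency matrix, and let $N_i$ be the finite set of neighbors of $i$. The sampled units are $1,\dots,n$. Unit $i$ has covariates $Z_i$, treatment $D_i\in\{0,1\}$, unobservables $\varepsilon_i$ and outcome $Y_i$. Write $O_i=(Z_i,N_i,Z_{k\in N_i},N_{k\in N_i})$.

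**Assumption 3.1** (Interference and unconfoundedness).

- (A) $Y_i=r\big(D_i,\sum_{k\in N_i}D_k,Z_i,|N_i|,\varepsilon_i\big)$ for some function $r$.
- (B) $D_k=f_D(Z_k,\varepsilon_{D_k})$, where $(\varepsilon_{D_k})_k$ is an i.i.d. sequence independent of $\big(A,(Z_k,\varepsilon_k)_k\big)$.
- (C) The law of $\varepsilon_i$ given $O_i$ depends only on $(Z_i,|N_i|)$, in the same way for every $i$.

These are Assumptions 3.1, 3.2 and 3.4 of the source. In (B), I read the exogeneity of the assignment shocks as a joint statement.

**Assumption 3.2** (Joint local dependence). There is an integer $M\ge2$ such that, conditionally on $A$, the vectors $(\varepsilon_i,Z_i,Z_{k\in N_i})$ are mutually independent over any set of sampled units whose pairwise graph distances exceed $M$.

This is the first correction. The source's Theorem 4.2 assumes only pairwise independence. Assumption 3.2 follows from the source's Assumption 4.3, which it imposes for a later result.

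### 3.2 Estimands and welfare

Define the conditional mean and the propensity score by
$$
\begin{aligned}
m(d,s,z,l)&=\mathbb E\big[r(d,s,z,l,\varepsilon_i)\,\big|\,Z_i=z,\ |N_i|=l\big],\\
e(d,s,\mathbf x,z,l)&=P\Big(D_i=d,\ \textstyle\sum_{k\in N_i}D_k=s\,\Big|\,Z_{k\in N_i}=\mathbf x,\ Z_i=z,\ |N_i|=l\Big).
\end{aligned}
$$
A policy $\pi:\mathcal X\to\{0,1\}$ acts on a subvector $X_i$ of $(Z_i,|N_i|)$. Put $S_i(\pi)=\sum_{k\in N_i}\pi(X_k)$ and
$$
m_i(\pi)=m\big(\pi(X_i),S_i(\pi),Z_i,|N_i|\big),\qquad
e_i(\pi)=e\big(\pi(X_i),S_i(\pi),Z_{k\in N_i},Z_i,|N_i|\big).
$$
The welfare $W(\pi)$ is the average expected outcome under $\pi$ in a target population. It enters the analysis only through the sample-target discrepancy
$$
\mathcal K_\Pi(n)=\sup_{\pi\in\Pi}\Big|\frac1n\sum_{i=1}^n\mathbb E[m_i(\pi)]-W(\pi)\Big|.
$$

## 4 Regret of network empirical welfare maximization

### 4.1 Welfare estimation

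Fix nonrandom working models $m^c$ and $e^c$, and define $m_i^c(\pi)$ and $e_i^c(\pi)$ as above. Let $I_i(\pi)=1\{D_i=\pi(X_i),\ \sum_{k\in N_i}D_k=S_i(\pi)\}$. The scores, the empirical welfare and the estimated policy are
$$
g_i(\pi)=m_i^c(\pi)+\frac{I_i(\pi)}{e_i^c(\pi)}\big(Y_i-m_i^c(\pi)\big),\qquad
W_n(\pi)=\frac1n\sum_{i=1}^n g_i(\pi),\qquad
\hat\pi\in\arg\max_{\pi\in\Pi}W_n(\pi).
$$

**Assumption 4.1.**

- (LP) $m^c$ is $L$-Lipschitz in its second argument.
- (OV) $e^c\in(\delta,1-\delta)$ for some $\delta>0$.
- (TC) For constants $\Gamma_1,\Gamma_2>0$ and every $i\le n$, almost surely,
$$
\mathbb E\Big[\max_{d,\ s\le|N_i|}|r(d,s,Z_i,|N_i|,\varepsilon_i)|^3\,\Big|\,A\Big]\le\Gamma_1^2,\qquad
\mathbb E\Big[\max_d|m^c(d,0,Z_i,|N_i|)|^3\,\Big|\,A\Big]\le\Gamma_2^2 .
$$
- (VC) $\Pi$ is a class of measurable functions with $v=\mathrm{VC}(\Pi)<\infty$.

This is Assumption 4.1 of the source without its bound on the degree. I take $\hat\pi$ and all suprema over $\Pi$ to be measurable. For the suprema this is automatic when $\Pi$ is countable, the case to which the source reduces by its convention on suprema (its footnote 16).

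Let $\mathcal N=\max_{i\le n}|N_i|$.

**Lemma 4.1.** *Let Assumptions 3.1 and 4.1 hold, with $\mathbb E[\mathcal N]<\infty$.*

*(i) There are random variables $G_i\ge\sup_\pi|g_i(\pi)|$ with*
$$
\mathbb E[G_i^2\mid A]^{1/2}\le B:=\big(\Gamma_1^{2/3}+\Gamma_2^{2/3}+L\mathcal N\big)/\delta .
$$

*(ii) If $m^c=m$ or $e^c=e$, then $\mathbb E[g_i(\pi)]=\mathbb E[m_i(\pi)]$ for every $\pi\in\Pi$.*

The proof is in Appendix C.

### 4.2 Oracle analysis

Let $\mathcal Q$ be the largest number of sampled units within distance $M$ of a sampled unit, counting that unit. The second correction is the term
$$
\mathcal D_\Pi(n)=\mathbb E\Big[\sup_{\pi\in\Pi}\Big(\mathbb E[W_n(\pi)\mid A]-\mathbb E[W_n(\pi)]\Big)\Big].
$$
It measures how unrepresentative the realized network is, and it is zero when $A$ is nonrandom.

**Theorem 4.2** (Oracle regret). *Let Assumptions 3.1, 3.2 and 4.1 hold, with $\mathbb E[\mathcal N]<\infty$. Suppose that $m^c=m$ or $e^c=e$. Then*
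$$
\mathbb E\Big[\sup_{\pi\in\Pi}W(\pi)-W(\hat\pi)\Big]\le
\frac8\delta\,\mathbb E\Big[\big(\Gamma_1^{2/3}+\Gamma_2^{2/3}+L\mathcal N\big)\sqrt{\mathcal Q\log\big(64(\mathcal N+1)\big)}\Big]\sqrt{\frac vn}
+2\mathcal K_\Pi(n)+\mathcal D_\Pi(n).
$$

The source writes its bound with a second constant $\delta_0\in(0,1)$, the overlap constant at $s=0$. That form follows.

**Corollary** (Bounded degree). *Under the conditions of Theorem 4.2, suppose also that all degrees are at most $J$. Put $\Gamma=\Gamma_1+\Gamma_2$. Then*
$$
\mathbb E\Big[\sup_{\pi\in\Pi}W(\pi)-W(\hat\pi)\Big]\le
\frac{\Gamma\,\bar C}{\delta}\Big(L+\frac{L+1}{\delta_0^2}\Big)\sqrt{\frac vn}+2\mathcal K_\Pi(n)+\mathcal D_\Pi(n),
\tag{1}
$$
*where*
$$
\bar C=8\,\frac{2\Gamma^{2/3}+J}{\Gamma}\,(J+1)^{M/2}\sqrt{\log\big(64(J+1)\big)} .
$$
*For a nonrandom network the last term of (1) is zero, and (1) is the inequality of Theorem 4.2 in Viviano (2020).*

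The proofs are in Appendix D. The constant $\bar C$ does not depend on $n$, $\Pi$, $L$, $\delta$ or $\delta_0$. When $\Gamma\ge1$, it is bounded in terms of $J$ and $M$ alone. The inverse probability weighted estimator with known propensity score is the case $m^c=0$, $L=0$, $e^c=e$.

**Remark 1** (Independent villages). The extra term can also be dropped for some random networks. Suppose that degrees are at most $J$, and that the sample splits into nonrandom groups of at most $b$ units whose data $(Y_i,D_i,D_{k\in N_i},O_i)$ are mutually independent across groups. Color each unit by its position in its group, and run Step 3 of Appendix D without conditioning on $A$. This bounds the middle expression in (7) directly. Theorem 4.2 then holds with $(J,b)$ in place of $(\mathcal N,\mathcal Q)$ and without $\mathcal D_\Pi(n)$.

### 4.3 Why the two corrections are needed

In both examples the $\varepsilon_i$ are constant, treatments are independent fair coins, $m^c=m$ and $e^c\equiv1/2$. Hence $W_n(\pi)=n^{-1}\sum_i m_i(\pi)$. The target population is an independent copy of the sample, so $\mathcal K_\Pi(n)=0$.

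All hypotheses of the source's theorem hold, with $L=0$, $\delta=1/4$, $\Gamma_1=\Gamma_2=3$, $J=1$, $M=2$ and $v\le3$. For any $\bar C$ determined by these constants, the printed bound tends to zero.

**Example 4.1** (A random network). Let $n$ be even. With probability $1/2$ there are no edges, and otherwise the edges are $\{1,2\},\{3,4\},\dots$. Let the $Z_i$ be constant, let $r(d,s,z,l,\varepsilon)=d(3l-1)$, and let $\Pi$ consist of the constant policies $0$ and $1$.

Then $W(1)=1/2$ and $W(0)=0$. When there are no edges, $W_n(1)=-1$ and $\hat\pi=0$. Otherwise $\hat\pi=1$. The expected regret is therefore $1/4$ for every even $n$. Assumption 3.2 holds here, so $\mathcal D_\Pi(n)$ cannot be removed from (1).

**Example 4.2** (Pairwise independence). Let $n=p\ge3$ be prime, with no edges. Draw $\alpha,\beta$ independently and uniformly from the field $\mathbb F_p$, and put
$$
X_i=Z_i=(i,\ \alpha+\beta i)\in\mathbb F_p^2 .
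$$
For $i\ne j$, the map $(\alpha,\beta)\mapsto(\alpha+\beta i,\alpha+\beta j)$ is a bijection, so the $Z_i$ are pairwise independent. This construction is classical (Joffe, 1974). Let $r(d,s,z,l,\varepsilon)=d$. Let $\Pi$ consist of the lines $\pi_{a,b}(x,y)=1\{y=a+bx\}$ and the policy $\pi_0(x,y)=1\{x\neq0\}$.

This class has $v\le3$. Indeed, a four-point set and its four triples are five sets, any two of which share at least two points. Lines can cut out at most one of these sets, and $\pi_0$ at most one more.

Every line has welfare $1/p$, while $W(\pi_0)=W_n(\pi_0)=1-1/p$. Since $W_n(\pi_{\alpha,\beta})=1$, the estimated policy is a line, and the regret is $1-2/p$. The network is nonrandom, so Assumption 3.2 cannot be weakened to pairwise independence.

## 5 Conclusions

Under joint local dependence, and with a term for the randomness of the network, the oracle regret bound follows from the Sauer–Shelah lemma and the chain rule for entropy. The form of the spillovers matters to the complexity bound only through the number of policy values on which each score depends. I have not treated the source's further results on estimated nuisance functions, and I do not claim that the dependence on the degree is optimal.

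## References

Asadi, A. R., E. Abbe, and S. Verdú (2018). Chaining mutual information and tightening generalization bounds. *arXiv:1806.03803*.

Cai, Y., V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang, and M. K. Warmuth (2026). Near-quadratic sample compression for all VC classes. *arXiv:2611.25011*.

Chen, Z. and Z. You (2026). Policy learning with network-shaping assignments. *arXiv:2610.29221*.

Cover, T. M. and J. A. Thomas (2006). *Elements of Information Theory* (2nd ed.). Wiley.

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis 1*, 290–330.

Hafez-Kolahi, H., Z. Golgooni, S. Kasaei, and M. Soleymani (2020). Conditioning and processing: Techniques to improve information-theoretic generalization bounds. *Advances in Neural Information Processing Systems 33*.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A 69*, 217–232.

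Impagliazzo, R., C. Moore, and A. Russell (2014). An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics 28*, 173–176.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms 24*, 234–248.

Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. *Annals of Probability 2*, 161–162.

Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica 86*, 591–616.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications 19*, 385–403.

Raghavendra, P. and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*.

Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association 89*, 846–866.

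Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A 13*, 145–147.

Shelah, S. (1972). A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics 41*, 247–261.

Usunier, N., M.-R. Amini, and P. Gallinari (2006). Generalization error bounds for classifiers trained with interdependent data. *Advances in Neural Information Processing Systems 18*.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Viviano, D. (2020). Policy targeting under network interference. *arXiv:1906.10258*, version of December 2020.

Viviano, D. (2025). Policy targeting under network interference. *Review of Economic Studies 92*, 1257–1292.

Zhou, R., C. Tian, and T. Liu (2022). Stochastic chaining and strengthened information-theoretic generalization bounds. *arXiv:2201.12192*.

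## Appendix A Proofs: notation and standard facts

Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

The Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972) states that a class of binary functions with VC dimension $v$ has at most $\sum_{u\le v}\binom ku$ restrictions to any $k$ points. For $0<t\le1$,
$$
\sum_{u\le v}\binom ku\le t^{-v}(1+t)^k\le t^{-v}\exp(tk).
\tag{2}
$$

For a variable $U$ with finitely many values, $H(U)=-\sum_uP(U=u)\log P(U=u)$ is its Shannon entropy. I use the following properties (Cover and Thomas, 2006, Chapter 2):

- $H(U)$ is at most the logarithm of the number of values of $U$.
- $H(T,U)=H(T)+H(U\mid T)$ (the chain rule).
- $H(V\mid T)\le\sum_kH(U_k\mid T)$ whenever $V$ is a function of $(U_k)_k$.

Two scalar inequalities are also needed. First, let $\xi\in[-w,w]$ take its values with probabilities $p_u$, and let $\xi'$ be an independent copy. Since $1-p\le\log(1/p)$,
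$$
\mathrm{Var}(\xi)=\tfrac12\mathbb E(\xi-\xi')^2\le2w^2\sum_up_u(1-p_u)\le2w^2H(\xi).
\tag{3}
$$
Second, if $\xi\in\{-1,1\}$ has mean $s$, then
$$
H(\xi)\le\log2-s^2/2 .
\tag{4}
$$
Indeed, as a function of $s$, the entropy has value $\log2$ and slope $0$ at $s=0$, and its second derivative is $-1/(1-s^2)\le-1$.

## Appendix B Auxiliary lemmas

**Lemma B.1** (Revealing a random policy). *Let $\mathrm{VC}(\Pi)=v<\infty$, let $\rho$ be a random element of $\Pi$, let $\mathcal X_0\subseteq\mathcal X$ be finite, and let $1\ge t_1\ge t_2\ge\dots>0$. There are nonrandom sets $R_1\subseteq R_2\subseteq\dots\subseteq\mathcal X_0$ such that $T_j=(\rho(x))_{x\in R_j}$ satisfies*
$$
H(\rho(x)\mid T_j)\le2t_j\quad\text{for all }x\in\mathcal X_0,
\qquad\qquad H(T_j)\le2v\log(1/t_j).
$$

*Proof.* Start from the empty set. At stage $j$, add a point $x\in\mathcal X_0$ whenever the conditional entropy of $\rho(x)$, given the values of $\rho$ on the current set, exceeds $2t_j$. Points already in the set have conditional entropy zero, so the stage ends. Call the resulting set $R_j$. The first inequality holds by construction.

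Each point of $R_j$ increased the entropy by more than $2t_j$ when it was added. By the chain rule, $2t_j|R_j|\le H(T_j)$. By the Sauer–Shelah lemma and (2),
$$
H(T_j)\le v\log(1/t_j)+t_j|R_j|\le v\log(1/t_j)+\tfrac12H(T_j).\qquad\square
$$

**Lemma B.2** (Maximal inequality). *Let $\mathrm{VC}(\Pi)=v<\infty$ and $K\ge1$. For $i=1,\dots,q$, let $h_i:\Pi\to[-w_i,w_i]$ be a nonrandom function that depends on $\pi$ only through its values at $K$ or fewer fixed points, which may vary with $i$. If $\sigma$ is uniform on $\{-1,1\}^q$, then*
$$
\mathbb E\max_{\pi\in\Pi}\sum_{i=1}^q\sigma_ih_i(\pi)\le4\|w\|\sqrt{v\log(64K)} .
$$

*Proof.* The vector $(h_i(\pi))_{i\le q}$ takes finitely many values, so we can fix a maximizer $\rho=\rho(\sigma)$ for each $\sigma$. Put $f=(h_i(\rho))_{i\le q}$. We must bound $\mathbb E\langle\sigma,f\rangle$.

Apply Lemma B.1 to the set of all points on which the $h_i$ depend, with $t_j=4^{-j-1}/K$. Define
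$$
f^0=0,\qquad f^j=\mathbb E[f\mid T_j],\qquad s^j=\mathbb E[\sigma\mid T_j]\qquad(j\ge1).
$$

Each $f_i$ is a function of at most $K$ values of $\rho$, so $H(f_i\mid T_j)\le2Kt_j$. Applying (3) conditionally on $T_j$ gives $\mathbb E(f_i-f_i^j)^2\le4Kt_jw_i^2=4^{-j}w_i^2$. Hence
$$
\mathbb E\|f-f^j\|^2\le4^{-j}\|w\|^2\qquad(j\ge0),
\tag{5}
$$
where the case $j=0$ follows from $|f_i|\le w_i$.

Since $T_j$ is a function of $\sigma$, the chain rule and (4) give
$$
q\log2=H(\sigma)\le H(T_j)+\sum_{i=1}^qH(\sigma_i\mid T_j)\le H(T_j)+q\log2-\tfrac12\mathbb E\|s^j\|^2 .
$$
Hence
$$
\mathbb E\|s^j\|^2\le2H(T_j)\le4v\log(4^{j+1}K).
\tag{6}
$$

By (5), $f=\sum_{j\ge1}(f^j-f^{j-1})$ in $L^2$. The sets $R_j$ are nested, so $f^j-f^{j-1}=\mathbb E[f-f^{j-1}\mid T_j]$. Move this conditional expectation onto $\sigma$, and apply the Cauchy–Schwarz inequality with (5) and (6):
$$
\mathbb E\langle\sigma,f\rangle=\sum_{j\ge1}\mathbb E\langle s^j,f-f^{j-1}\rangle
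\le4\|w\|\sum_{j\ge1}2^{-j}\sqrt{v\log(4^{j+1}K)}
\le4\|w\|\sqrt{v\log(64K)} .
$$
The last step is Jensen's inequality, with $\sum_{j\ge1}2^{-j}=1$ and $\sum_{j\ge1}2^{-j}(j+1)=3$. $\square$

## Appendix C Identification

*Proof of Lemma 4.1.* (i) Write $g_i=(I_i/e_i^c)Y_i+(1-I_i/e_i^c)m_i^c$. By (OV), both coefficients are at most $1/\delta$ in absolute value. By (LP), we may therefore take
$$
G_i=\Big(|Y_i|+\max_d|m^c(d,0,Z_i,|N_i|)|+L\mathcal N\Big)\Big/\delta .
$$
The claim follows from Minkowski's inequality and (TC), since the conditional $L^2$ norm is at most the conditional $L^3$ norm. In particular, the scores are integrable.

(ii) The pair $(\pi(X_i),S_i(\pi))$ is a function of $O_i$. By Assumption 3.1(A),
$$
I_i(\pi)Y_i=I_i(\pi)\,r\big(\pi(X_i),S_i(\pi),Z_i,|N_i|,\varepsilon_i\big).
$$
By (B), the first factor on the right has mean $e_i(\pi)$ given $(O_i,\varepsilon_i)$. By (C), the second has mean $m_i(\pi)$ given $O_i$. Thus
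$$
\mathbb E[g_i(\pi)\mid O_i]=m_i^c(\pi)+\frac{e_i(\pi)}{e_i^c(\pi)}\big(m_i(\pi)-m_i^c(\pi)\big),
$$
which equals $m_i(\pi)$ if $m^c=m$ or $e^c=e$. $\square$

## Appendix D Regret bounds

*Proof of Theorem 4.2.*

**Step 1: welfare comparison.** Let $\bar W(\pi)=\mathbb E[W_n(\pi)]$. By Lemma 4.1(ii), $|\bar W-W|\le\mathcal K_\Pi(n)$ on $\Pi$. Also, $\bar W(\pi)\le\mathbb E[W_n(\hat\pi)]$ for every $\pi\in\Pi$. Therefore
$$
\begin{aligned}
\mathbb E\Big[\sup_\pi W(\pi)-W(\hat\pi)\Big]-2\mathcal K_\Pi(n)
&\le\mathbb E\sup_\pi\big(W_n(\pi)-\bar W(\pi)\big)\\
&\le\mathcal D_\Pi(n)+\mathbb E\sup_\pi\big(W_n(\pi)-\mathbb E[W_n(\pi)\mid A]\big).
\end{aligned}
\tag{7}
$$
From now on, condition on $A$ and write $\mathbb E_A$ for the conditional expectation.

**Step 2: coloring.** Each sampled unit has at most $\mathcal Q-1$ other sampled units within distance $M$. Coloring the units one at a time thus splits the sample into at most $\mathcal Q$ classes, within which all distances exceed $M$.

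Fix a class $\mathcal C$. Given $A$, the random function $g_i(\cdot)$ is determined by $(\varepsilon_i,Z_i,Z_{k\in N_i})$ and by the shocks $\varepsilon_{D_k}$ for $k\in N_i\cup\{i\}$. Since $M\ge2$, the sets $N_i\cup\{i\}$, $i\in\mathcal C$, are disjoint. By Assumptions 3.1(B) and 3.2, the functions $g_i$, $i\in\mathcal C$, are mutually independent given $A$.

**Step 3: symmetrization.** Let $(g_i')_{i\in\mathcal C}$ be a conditionally independent copy of $(g_i)_{i\in\mathcal C}$, and let the $\sigma_i$ be uniform signs independent of everything else. Jensen's inequality, followed by the independence and symmetry of the differences $g_i-g_i'$, gives
$$
\mathbb E_A\sup_\pi\sum_{i\in\mathcal C}\big(g_i(\pi)-\mathbb E_Ag_i(\pi)\big)
\le\mathbb E_A\sup_\pi\sum_{i\in\mathcal C}\sigma_i\big(g_i(\pi)-g_i'(\pi)\big)
\le2\,\mathbb E_A\sup_\pi\sum_{i\in\mathcal C}\sigma_ig_i(\pi).
$$

Given the data, $g_i(\pi)$ depends on $\pi$ only at the points $X_k$, $k\in N_i\cup\{i\}$. Apply Lemma B.2 with $h_i=g_i$, $w_i=G_i$ and $K=\mathcal N+1$. By Lemma 4.1(i) and Jensen's inequality, $\mathbb E_A\|w\|\le B\sqrt{|\mathcal C|}$. The last display is therefore at most $8B\sqrt{|\mathcal C|\,v\log(64K)}$.

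Sum over the classes. By the Cauchy–Schwarz inequality, $\sum_{\mathcal C}\sqrt{|\mathcal C|}\le\sqrt{\mathcal Qn}$, so
$$
\mathbb E_A\sup_\pi\big(W_n(\pi)-\mathbb E_AW_n(\pi)\big)\le8B\sqrt{\frac{\mathcal Q\,v\log\big(64(\mathcal N+1)\big)}{n}} .
$$
Take expectations over $A$ and substitute in (7). $\square$

*Proof of the Corollary.* We have $\mathcal N\le J$ and $\mathcal Q\le\sum_{u=0}^MJ^u\le(J+1)^M$. Since $\delta_0<1$,
$$
\Gamma_1^{2/3}+\Gamma_2^{2/3}+LJ\le(2\Gamma^{2/3}+J)(L+1)\le(2\Gamma^{2/3}+J)\Big(L+\frac{L+1}{\delta_0^2}\Big).
$$
Substituting these bounds in Theorem 4.2 gives (1). $\square$
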